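# Implicit Proximity Matrix Factorization for Node Embedding in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Many node embedding methods compute the random walk proximities above a threshold $\delta$, take their logarithms, and factorize the resulting matrix. For arbitrary stopping probabilities, Zhang, Xie, Wang and Huang (KDD 2021) obtain a $(1+\epsilon)$-approximate rank-$d$ factorization in $O(n/\delta+nd^2/\epsilon^4)$ time. The matrix can have $\Omega(n/\delta)$ non-zero entries, so no method that writes it down can improve the first term.

We present *Impane*, which factorizes the matrix of exact log-proximities without constructing it. On any weighted directed graph with $m$ edges, it achieves a $(1+\epsilon)$-approximation for $L$-hop walks in $\tilde O(mLd/\epsilon^2+nd^2/\epsilon^4)$ time, provided that $\delta\ge 2d/n$ and the initial stopping probability is at least $4\delta$. The dependence on $1/\delta$ thus drops from linear to polylogarithmic. Without these two conditions, and for fixed $L,d,\epsilon$, the time is $\tilde O(m+\min\{1/\delta,\,m\sqrt n\})$, and the squared error grows by at most $\epsilon n$. Under the $k$-Cycle Hypothesis, the term $m\sqrt n$ cannot be improved polynomially when the dimension is logarithmic.

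## 1 Introduction

A node embedding assigns a short vector to every node of a graph, for use in tasks such as link prediction and node classification. Proximity matrix factorization produces these vectors in three steps. It computes a random walk proximity matrix $S$, applies a logarithm to the entries above a threshold $\delta$, and approximates the resulting matrix $M$ by a product $XY^\top$ of rank $d$. STRAP [2] does this with personalized PageRank (PPR). Lemane, by Zhang et al. [1], uses *supervised PPR*, in which every hop has its own stopping probability.

The main theorem of [1] (Theorem 4 there) gives, for the matrix built by their push algorithm,

$$\|M-XY^\top\|_F\le(1+\epsilon)\min_{\operatorname{rank}B\le d}\|M-B\|_F \tag{1}$$

in $O(n/\delta+nd^2/\epsilon^4)$ time. The walk length $L$ and the smallest stopping probability are treated as constants. The thresholds used in [1] lie between $10^{-7}$ and $10^{-4}$, and the bound becomes quadratic in $n$ as $\delta$ approaches $1/n$.

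A faster push algorithm cannot remove the term $n/\delta$. On disjoint cliques of size $\Theta(1/\delta)$, the matrix has that many non-zero entries. On the other hand, the logarithm is an obstacle to working implicitly, since a fast product with $S$ does not give a fast product with $M$.

**Contribution.** We present *Impane* (**Im**plicit **p**roximity m**a**trix factorization for **n**ode **e**mbedding). It applies to directed and undirected graphs, with any edge weights and any stopping probabilities. Its error is measured against the matrix defined by the exact proximities. The table gives the running times for fixed $L,d,\epsilon$, where $\alpha_0$ is the probability of stopping at hop zero.

| Result | Condition | Guarantee | Time |
|---|---|---|---|
| [1] | constant stopping probabilities | (1), estimated proximities | $O(n/\delta)$ |
| Theorem 4(a) | $2d/n\le\delta\le\alpha_0/4$ | (1), exact proximities | $\tilde O(m)$ |
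| Theorem 4(b) | $\delta\le\alpha_0/4$, $\alpha_0\ge n^{-1/4}$ | (1), exact proximities | $\tilde O(m+1/\delta)$ |
| Theorem 3 | none | as above, plus at most $\epsilon n$ in squared error | $\tilde O(m+\min\{1/\delta,m\sqrt n\})$ |

For example, on sparse graphs with $\delta=\Theta(1/n)$, the time falls from $O(n^2)$ to $\tilde O(n)$, which is optimal up to logarithmic factors. Theorem 5 gives a conditional lower bound that matches the term $m\sqrt n$.

The main idea is as follows. A few rows of $M$ suffice for the factorization if they are sampled according to their distances from the current approximation. We draw such a sample without computing all these distances. Each entry of $M$ receives a random error tolerance that is a *product* of a row factor and a column factor. The product form lets one family of reweighted random walks meet all $n^2$ tolerances at once. The number of walks is $\tilde O(d/(\epsilon^2\delta))$ for the whole graph.

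## 2 Related Work

**Matrix factorization methods.** The closest works are Lemane [1] and STRAP [2], which construct a sparse matrix row by row. NetMF [3] factorizes a dense truncated-logarithm matrix. NetSMF [4] and SketchNE [5] reduce its cost by replacing the proximity matrix, before taking the logarithm, with a sparsifier or a truncated eigendecomposition. They do not establish (1) for the exact transformed matrix.

**Local propagation methods.** The push algorithm of Andersen, Chung and Lang [6] has randomized and Chebyshev variants for general hop weights [7, 8]. For PPR with teleportation probability $\alpha$, the cost per source has recently been reduced to $\tilde O(1/(\sqrt\alpha\,\delta))$ [9, 10], and then to almost linear in $1/\delta$ independently of $\alpha$ [11]. Applied to all sources, these bounds remain at least $n/\delta$.

**Low-rank approximation methods.** Input-sparsity algorithms [12, 13] need an explicit matrix. They can improve the term $nd^2/\epsilon^4$, which we leave as it is, but not the term $n/\delta$. Sublinear relative-error algorithms exist for positive semidefinite matrices [14], but $M$ need not even be symmetric. The streaming algorithms of [15, 16] handle the transformation $\log(1+|x|)$ with additive error. Sarlós et al. [17] prove quadratic conditional lower bounds for relative error on certain entrywise transformed products.

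**Techniques we build on.** The refinement step in Section 3.2 combines known tools: adaptive residual sampling [18], projection-cost preservation by leverage and residual sampling [19], and sampled regression [20]. Random tolerances come from the precision sampling of Andoni, Krauthgamer and Onak [21]. The reweighted walk is a Doob transform, used for non-negative matrix products by Cohen and Lewis [22]. Lemma 3 uses the familiar dyadic search for heavy coordinates [23]. What is new here is the sampler that combines these tools for the truncated logarithm, the bounds that follow, and the reduction in Section 5.

## 3 Impane Framework

Section 3.1 defines the matrix to be factorized. Section 3.2 shows how a suitable sample of its rows improves a given approximation. Proofs are deferred to the appendix.

### 3.1 Proximity Matrix

Let $G$ be a directed graph with positive edge weights, $n\ge2$ nodes and $m$ edges. We assume $n\le m\le n^2$; if there are fewer than $n$ edges, read $m$ as $n$. Let $P$ and $Q$ be the transition matrices of $G$ and of its reverse. A node without out-edges has a zero row. Given $L\ge1$ and stopping probabilities $\alpha_0,\dots,\alpha_L\in[0,1]$, define

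$$w_l=\alpha_l\prod_{k<l}(1-\alpha_k),\qquad S=\sum_{l=0}^Lw_l\big(P^l+(Q^l)^\top\big),\qquad M(u,v)=\ln_+\frac{S(u,v)}{\delta},$$

where $\ln_+x=\ln\max\{x,1\}$. We take $0<\delta\le1/2$, $0<\epsilon\le1$ and $1\le d\le n$, and write

$$\mathrm{OPT}=\min_{\operatorname{rank}B\le d}\|M-B\|_F^2,\qquad \Lambda=\ln(2/\delta).$$

Row $u$ of a matrix $A$ is denoted $A_u$. The notation $\tilde O$ hides powers of $\log(nL/(\delta\epsilon))$. In the upper bounds, real arithmetic, elementary functions, and uniform or Gaussian random draws have unit cost. An SVD of a $t\times n$ matrix with $t\le n$ costs $O(nt^2)$.

We use three elementary facts.

- **(F1)** The entries of $S$ lie in $[0,2]$ and sum to at most $2n$. Hence $0\le M(u,v)\le\Lambda$.
- **(F2)** We have $|\ln_+x-\ln_+y|\le2|\sqrt x-\sqrt y|$ and $(\ln_+x)^2\le x$, because $t\mapsto2\ln_+t$ is 2-Lipschitz and at most $t$. Hence $\|M\|_F^2\le2n/\delta$.
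- **(F3)** Any one row or column of $M$ can be computed exactly in $O(mL)$ time by sparse matrix-vector products.

**Remark.** Let $x$ and $y$ be the forward and reverse scores, so that $S(u,v)=x+y$. Lemane estimates each score, discards estimates that are at most $\delta$, and takes the logarithm of the remaining sum divided by $\delta$. Its matrix therefore depends on the push errors, which [1] bounds by $\delta L$ times a degree on undirected graphs.

Our $M$ need not equal the output of a particular push execution. It is, however, what Lemane's rule produces from estimates with error at most $\delta$. To see this, say $x\ge y$. Use the estimates $(x,y)$ if $y>\delta$, and $(x+y,y)$ otherwise.

### 3.2 Refinement Process of Impane

Fix the parameters

$$J=\lceil\log_3(n\Lambda^2)\rceil+1,\quad \gamma=\frac1{200J},\quad \eta=\frac{\epsilon}{81},\quad s=\frac{3\ln(2d/\gamma)}{\gamma\eta^2},\quad \lambda=\ln\frac{3n^2}{\gamma}.$$

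A *valid state* consists of $X,Y\in\mathbb R^{n\times d}$ and a number $\Phi\ge\max\{n,\|M-XY^\top\|_F^2\}$. For such a state, let the columns of $U$ be an orthonormal basis of the column space of $X$, and put

$$B=XY^\top,\qquad E=M-B,\qquad r_u=\|E_u\|^2,\qquad \rho=\gamma\eta^2\Phi/d,$$

$$\beta_u=\max\{1/n,\ s\|U_u\|^2\},\qquad p_u=\min\{1,\ \max\{\beta_u,\ r_u/\rho\}\}.$$

The *residual sample* is $R=\{u:\xi_u\le p_u\}$, where the $\xi_u$ are independent and uniform on $[0,1]$. For now we assume that $R$ and its rows are supplied. Section 4 shows how to find them.

**Algorithm 1: Impane-Refine$(X,Y,\Phi)$**

1. Obtain $R$, together with $M_u$ and $p_u$ for each $u\in R$.
2. Form the matrix $\tilde M$ with rows $M_u/\sqrt{p_u}$, $u\in R$. Let $Y'$ hold its top $d$ right singular vectors, completed to $d$ orthonormal columns if necessary.
3. Select each column $v$ independently with probability $q_v=\min\{1,s\|Y'_v\|^2\}$. Let $\Gamma$ be diagonal, with $\Gamma(v,v)=1/q_v$ for selected columns and $0$ otherwise.
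4. Compute the selected columns of $M$, and set $X'=M\Gamma Y'(Y'^\top\Gamma Y')^{-1}$.
5. Return $X'$, $Y'$ and $\Phi'=\|\tilde M(I-Y'Y'^\top)\|_F^2+16\eta\Phi$.

**Theorem 1.** *From a valid state, with probability at least $1-7\gamma$, Algorithm 1 returns $X',Y',\Phi'$ with*

$$\|M-X'Y'^\top\|_F^2\le\Phi'\le\mathrm{OPT}+\epsilon\Phi/3,$$

*and Lines 2–5 take $\tilde O\big((mL+nd)d/\epsilon^2+n|R|^2\big)$ time.*

## 4 Residual Sampling

The probabilities $p_u$ depend on all of $M$. We now find $R$ while computing only a few of them, and then assemble the embedding.

### 4.1 Residual Sampling Algorithm

In addition to the $\xi_u$, draw independent uniform numbers $\xi'_v\in[0,1]$. Define

$$a_u=\max\{\xi_u,1/n\},\quad b_v=\max\{\xi'_v,1/n\},\quad \theta=\rho/\lambda,\quad \tau_{uv}=\sqrt{\theta a_ub_v}.$$

We call $\tau_{uv}$ the *tolerance* of the pair $(u,v)$. A row that enters $R$ because of its residual will, with high probability, contain an entry with $|E(u,v)|\ge\tau_{uv}$. It is therefore enough to know every $M(u,v)$ to within $\tau_{uv}/3$. By (F1), the estimate $0$ already achieves this outside the set

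$$\mathcal K=\{(u,v):\tau_{uv}<3\Lambda\}.$$

The first two lemmas below provide estimates inside $\mathcal K$. The third finds the pairs where $B$ itself is large.

**Lemma 1.** *Given positive vectors $g,h\in\mathbb R^n$, one can generate independent Poisson variables $Z(u,v)$ with means $g_uS(u,v)h_v$, and list the non-zero ones, in $\tilde O\big(mL+L\sum_{u,v}Z(u,v)\big)$ time.*

**Lemma 2.** *If $Z$ is Poisson with mean $\mu$, then $\Pr\big[|\sqrt Z-\sqrt\mu|>\sqrt\lambda\big]\le2e^{-\lambda}$.*

**Lemma 3.** *Given $t>0$ and $n\times d$ factors of a matrix $H=\bar X\bar Y^\top$, with probability at least $1-\gamma$ one can list all pairs with $H(u,v)^2\ge t$ in $\tilde O\big(nd+d\|H\|_F^2/t\big)$ time.*

**Algorithm 2: Impane-Sample$(X,Y,\Phi)$**

1. Compute $U$ and $\beta$. Draw $\xi$ and $\xi'$.
2. Build a sparse matrix $\hat M$, equal to zero outside $\mathcal K$. Use (a) if $d/(\epsilon\delta)\le m\sqrt{nd}$, and (b) otherwise.
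   - (a) Apply Lemma 1 with $g_u=36\lambda/(\theta\delta a_u)$ and $h_v=1/b_v$. On $\mathcal K$, set $\hat M(u,v)=\ln_+\big(Z(u,v)\tau_{uv}^2/(36\lambda)\big)$.
   - (b) Compute all rows of $M$ with $a_u<3\Lambda/\sqrt\theta$ and all columns with $b_v<3\Lambda/\sqrt\theta$. On $\mathcal K$, set $\hat M=M$.
3. List all pairs with $|B(u,v)|\ge2\tau_{uv}/3$, using Lemma 3 with $H(u,v)=B(u,v)/\sqrt{a_ub_v}$ and $t=4\theta/9$.
4. For each pair in this list or in the support of $\hat M$, mark $u$ if $|\hat M(u,v)-B(u,v)|\ge2\tau_{uv}/3$. Also mark every $u$ with $\xi_u\le\beta_u$.
5. For each marked $u$, compute $M_u$, $r_u$ and $p_u$ exactly. Return those with $\xi_u\le p_u$.

**Theorem 2.** *From a valid state, with probability at least $1-4\gamma$, Algorithm 2 returns exactly $R$, we have $|R|=\tilde O(d/\epsilon^2)$, and the running time is*

$$\tilde O\left(\frac{(mL+nd)d}{\epsilon^2}+\min\left\{\frac{Ld}{\epsilon^2\delta},\ \frac{mL\sqrt{nd}}{\epsilon}\right\}\right).$$

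The noisy matrix $\hat M$ only decides which rows to inspect. Its bias at the threshold therefore never enters the embedding.

### 4.2 Final Embedding

**Algorithm 3: Impane-Embedding**

1. Set $X=Y=0$ and $\Phi=n^2\Lambda^2$.
2. Repeat $J$ times: run Algorithm 1, with Algorithm 2 as its first line, and replace $(X,Y,\Phi)$ by $(X',Y',\max\{\Phi',n\})$.
3. Return $X$ and $Y$.

The run is abandoned if it exceeds the time bound below or if an inverse does not exist. The balanced factors used in [1] can be obtained from an SVD of $XY^\top$ in $O(nd^2)$ further time.

**Theorem 3.** *For every graph, all stopping probabilities and every threshold $\delta$, Algorithm 3 runs in time*

$$\tilde O\left(\frac{mLd}{\epsilon^2}+\frac{nd^2}{\epsilon^4}+\min\left\{\frac{Ld}{\epsilon^2\delta},\ \frac{mL\sqrt{nd}}{\epsilon}\right\}\right),$$

*and with probability at least $9/10$ its output satisfies*

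$$\|M-XY^\top\|_F^2\le\mathrm{OPT}+\epsilon\max\{\mathrm{OPT},n\}. \tag{2}$$

Walks that stop at hop zero give $M$ a large diagonal. Under mild conditions no low-rank matrix can reproduce it, so $\mathrm{OPT}\ge n$ and (2) implies (1). This gives our main result.

**Theorem 4.** *Suppose that $\alpha_0\ge4\delta$. With probability at least $9/10$, an embedding satisfying the relative-error guarantee (1) can be computed:*

*(a) in $\tilde O(mLd/\epsilon^2+nd^2/\epsilon^4)$ time, if $\delta\ge2d/n$;*

*(b) in $\tilde O\big((m+1/\delta)Ld/\epsilon^2+nd^2/\epsilon^4\big)$ time, however small $\delta$ is, if $\alpha_0\ge n^{-1/4}$ and $d\le(\ln n)/8$.*

**Remark.** In the range of part (a), guarantee (1) can be much stronger than an additive error of $\epsilon\|M\|_F^2$. Take $\delta=n^{-0.9}$, $L=1$, $\alpha_0=1/2$ and $\alpha_1=1$. Put a loop at every node and a clique on $\lfloor1/(4\delta)\rfloor$ of the nodes. Then $\|M\|_F^2=\Omega(n^{1.8})$. However, $M$ is a diagonal matrix plus a rank-one matrix, and $\mathrm{OPT}\le n\Lambda^2$.

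## 5 Lower Bound

We now show that the nearly linear time of Theorem 4(a) is unlikely to extend to all thresholds. The *$k$-Cycle Hypothesis* [24] states that for every $c>0$ there is a $k$ such that no randomized word-RAM algorithm detects a directed $k$-cycle in an $N$-edge graph in $O(N^{2-c})$ time.

**Theorem 5.** *Assume the $k$-Cycle Hypothesis. For every $c\in(0,1/2)$ there is a constant $L$ with the following property. No word-RAM algorithm running in $O(n^{3/2-c})$ time achieves (2) with $\epsilon=1$ and probability $9/10$ on all weighted directed instances with walk length $L$, $m=O(n)$, $d=O(\log n)$ and $\delta\ge n^{-O(1)}$. The implied constants depend on $c$.*

On these instances, Algorithm 3 uses $\tilde O(n^{3/2})$ arithmetic operations.

## 6 Conclusion

The log-proximity matrix can be factorized to relative error in far less time than it takes to list its non-zero entries. The saving over [1] is polynomial whenever $1/\delta$ exceeds both $(m/n)Ld/\epsilon^2$ and $d^2/\epsilon^4$ by a polynomial factor. For coarser thresholds, explicit construction can still be cheaper. Our results are asymptotic: we have not optimized the logarithmic factors, and we make no experimental claims.

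## A Proofs

**Proof of Theorem 1.** We start with a standard sampling lemma.

**Lemma 4.** *Let $V$ have at most $d$ orthonormal columns. Let $D$ be diagonal with independent entries, where $D(u,u)=1/\pi_u$ with probability $\pi_u\ge\min\{1,s\|V_u\|^2\}$ and $D(u,u)=0$ otherwise. Then $\|V^\top(D-I)V\|_2\le\eta$ with probability at least $1-\gamma$.*

*Proof.* The matrix Bernstein inequality [25] concerns independent, centered, symmetric matrices $T_u$ of order at most $d$. If $\|T_u\|_2\le a$ and $\|\sum_u\mathbb ET_u^2\|_2\le\sigma^2$, it gives

$$\Pr\Big[\big\|\textstyle\sum_uT_u\big\|_2\ge\eta\Big]\le2d\exp\Big(-\frac{\eta^2/2}{\sigma^2+a\eta/3}\Big).$$

Take $T_u=(D(u,u)-1)V_u^\top V_u$. It vanishes if $\pi_u=1$ or $V_u=0$. Otherwise $\|T_u\|_2\le1/s$ and $\mathbb ET_u^2\preceq V_u^\top V_u/s$. With $a=\sigma^2=1/s$, the failure probability is at most $2de^{-s\eta^2/3}\le\gamma$. ∎

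*The row sample.* Let $\Delta$ be diagonal with $\Delta(u,u)=\mathbf 1[u\in R]/p_u$, and let $F=\Delta-I$. The diagonal entries of $F$ are independent and centered. They satisfy $\mathbb E[F(u,u)^2]\,r_u=(1/p_u-1)r_u\le\rho$. Since $\sum_u\|U_u\|^2\le d$ and $\sum_ur_u\le\Phi$, we get

$$\mathbb E\|U^\top FE\|_F^2\le d\rho,\qquad \mathbb E\|E^\top FE\|_F^2\le\rho\Phi,\qquad \mathbb E(\operatorname{tr}E^\top FE)^2\le\rho\Phi.$$

By Lemma 4 and Markov's inequality, with probability at least $1-4\gamma$,

$$\|U^\top FU\|_2\le\eta,\quad \|U^\top FE\|_F\le\eta\sqrt\Phi,\quad \|E^\top FE\|_F\le\frac{\eta\Phi}{\sqrt d},\quad |\operatorname{tr}E^\top FE|\le\eta\Phi.$$

Assume these four bounds. For an orthogonal projection $\Pi$ of rank $d$, let $c(\Pi)=\|M(I-\Pi)\|_F^2$ and $\tilde c(\Pi)=\|\tilde M(I-\Pi)\|_F^2$. Write $B(I-\Pi)=UC$, so that $\|C\|_F^2\le2c(\Pi)+2\Phi$. Expanding $M=B+E$ gives

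$$\tilde c(\Pi)-c(\Pi)=\operatorname{tr}(C^\top U^\top FUC)+2\operatorname{tr}\big(C^\top U^\top FE(I-\Pi)\big)+\operatorname{tr}(E^\top FE)-\operatorname{tr}(\Pi E^\top FE).$$

Since $\|\Pi\|_F=\sqrt d$, simultaneously for all such $\Pi$ we have

$$|\tilde c(\Pi)-c(\Pi)|\le\eta\|C\|_F^2+2\eta\|C\|_F\sqrt\Phi+2\eta\Phi\le2\eta\|C\|_F^2+3\eta\Phi\le4\eta c(\Pi)+7\eta\Phi. \tag{3}$$

The projection $\Pi'=Y'Y'^\top$ minimizes $\tilde c$, and the minimum of $c$ is $\mathrm{OPT}\le\Phi$. Applying (3) to a minimizer of $c$ gives

$$\tilde c(\Pi')\le\mathrm{OPT}+11\eta\Phi. \tag{4}$$

Applying (3) to $\Pi'$ now gives $(1-4\eta)c(\Pi')\le(1+18\eta)\Phi$. Hence

$$c(\Pi')\le2\Phi\qquad\text{and}\qquad c(\Pi')\le\tilde c(\Pi')+15\eta\Phi. \tag{5}$$

*The column sample.* Condition on $Y'$ and let $M_\perp=M(I-\Pi')$. Since $M_\perp Y'=0$,

$$X'-MY'=M_\perp(\Gamma-I)Y'\,(Y'^\top\Gamma Y')^{-1}.$$

Columns with $q_v=0$ have $Y'_v=0$ and contribute nothing. Therefore

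$$\mathbb E\|M_\perp(\Gamma-I)Y'\|_F^2=\sum_{v:\,0<q_v<1}\Big(\frac1{q_v}-1\Big)\|M_\perp(\cdot,v)\|^2\|Y'_v\|^2\le\frac{c(\Pi')}{s}\le\gamma\eta^2c(\Pi').$$

By Markov's inequality and Lemma 4, the following hold together with probability at least $1-3\gamma$:

- $\|M_\perp(\Gamma-I)Y'\|_F^2\le\eta^2c(\Pi')$;
- $Y'^\top\Gamma Y'$ is invertible, and its inverse has spectral norm at most $2$;
- at most $sd/\gamma$ columns are selected.

Then $\|X'-MY'\|_F^2\le8\eta^2\Phi\le\eta\Phi$. Orthogonality, (5) and (4) give

$$\|M-X'Y'^\top\|_F^2=c(\Pi')+\|X'-MY'\|_F^2\le\tilde c(\Pi')+16\eta\Phi=\Phi'\le\mathrm{OPT}+27\eta\Phi,$$

and $27\eta=\epsilon/3$. Lines 2 and 5 cost $O(n|R|^2+nd^2)$. Each of the $\tilde O(d/\epsilon^2)$ selected columns costs $O(mL+nd)$ by (F3), and the remaining work is $O(nd^2)$. ∎

**Proof of Lemma 1.** Consider first the part $\sum_lw_lP^l$ of $S$. Compute $h^{(j)}=P^jh$ for $0\le j\le L$, and let $\mu=\sum_{u,l}g_uw_lh^{(l)}_u$. Draw a Poisson number, with mean $\mu$, of independent walks.

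A walk chooses its start $u$ and length $l$ with probability $g_uw_lh^{(l)}_u/\mu$. When it is at $x$ with $j\ge1$ steps left, it moves to $y$ with probability

$$P(x,y)\,h^{(j-1)}_y/h^{(j)}_x.$$

These probabilities sum to one, and states with $h^{(j)}_x=0$ are never reached. The ratios telescope along a path. Thus a walk starts at $u$ and ends at $v$ with probability $g_u\sum_lw_lP^l(u,v)h_v/\mu$. By Poisson splitting, the counts of the endpoint pairs are independent Poisson variables with means $g_u\sum_lw_lP^l(u,v)h_v$.

Repeat this independently with $Q$, exchanging $g$ and $h$ and reversing each endpoint pair. The sum of the two counts has the required distribution.

The vectors $h^{(j)}$ and the cumulative tables for all choices take $O(mL)$ time to build. Each step of a walk is one binary search. The number of walks is drawn by adding exponential waiting times, and the counts are kept in a balanced search tree. ∎

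**Proof of Lemma 2.** The case $\mu=0$ is trivial. Otherwise, the Poisson Chernoff bound states that $\Pr[Z\ge x]$ for $x\ge\mu$, and $\Pr[Z\le x]$ for $0<x\le\mu$, are at most $\exp(-(x\ln(x/\mu)-x+\mu))$. The inequality $\ln(x/\mu)\ge2(1-\sqrt{\mu/x})$ gives

$$x\ln(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2.$$

Take $\sqrt x=\sqrt\mu\pm\sqrt\lambda$. The lower tail is empty if $\mu\le\lambda$. ∎

**Proof of Lemma 3.** Build a balanced binary tree on the columns, and identify each tree node with its set $I$ of columns. Let $\Omega$ have $n$ columns and $\kappa=O(\log(n/\gamma))$ rows, with independent $\mathcal N(0,1/\kappa)$ entries. By the Johnson–Lindenstrauss lemma, with probability at least $1-\gamma$ it preserves the squared norms of any $2n^2$ fixed vectors within a factor $1\pm\frac12$. We apply this to the restrictions $H(u,I)$, padded with zeros.

At node $I$, store $T_I=\sum_{v\in I}\Omega(\cdot,v)\bar Y_v$. All these $\kappa\times d$ matrices are computed bottom-up in $O(nd\kappa)$ time. The estimate $\|T_I\bar X_u^\top\|^2$ of $\|H(u,I)\|^2$ then costs $O(d\kappa)$.

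For each $u$, search from the root, expanding a node when its estimate is at least $t/2$. Evaluate $H(u,v)$ exactly at every leaf reached. Every ancestor of a wanted entry is expanded, so no such entry is missed. Every expanded node has $\|H(u,I)\|^2\ge t/3$, so at most $3\|H_u\|^2/t$ nodes are expanded on each level. Summing over levels and rows proves the bound. ∎

**Proof of Theorem 2.** We prove correctness first and then bound the cost.

*Accuracy of $\hat M$.* We claim that, with probability at least $1-\gamma$,

$$|\hat M(u,v)-M(u,v)|\le\tau_{uv}/3\qquad\text{for all }u,v. \tag{6}$$

Outside $\mathcal K$ this follows from (F1). A pair in $\mathcal K$ has $a_ub_v<9\Lambda^2/\theta$, so $\min\{a_u,b_v\}<3\Lambda/\sqrt\theta$. Method (b) therefore computes its entry exactly.

For method (a), condition on $a$ and $b$, and put $\kappa_{uv}=36\lambda/\tau_{uv}^2$. Then $Z(u,v)$ has mean $\kappa_{uv}S(u,v)/\delta$. By (F2) and Lemma 2, except with probability $2n^2e^{-\lambda}\le\gamma$, every pair in $\mathcal K$ satisfies

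$$|\hat M(u,v)-M(u,v)|\le2\left|\sqrt{\frac{Z(u,v)}{\kappa_{uv}}}-\sqrt{\frac{S(u,v)}{\delta}}\right|\le2\sqrt{\frac{\lambda}{\kappa_{uv}}}=\frac{\tau_{uv}}3.$$

*Every row of $R$ is marked.* Fix $u$ with $r_u>0$ and let $x_v=\lambda E(u,v)^2/r_u$. Call $v$ a *witness* for $u$ if $b_v\le x_v$.

The $x_v$ sum to $\lambda$, and those below $1/n$ sum to at most $1$. When $x_v\ge1/n$, we have $\Pr[b_v>x_v]\le e^{-x_v}$. So $u$ has no witness with probability at most $e^{1-\lambda}$. Except with probability $ne^{1-\lambda}\le\gamma$, every row with $r_u>0$ has a witness.

Assume this event, (6), and the success of Lemma 3. Let $u\in R$. If $\xi_u\le\beta_u$, then $u$ is marked directly. Otherwise $\xi_u>1/n$, so $a_u=\xi_u\le r_u/\rho$. In particular $r_u>0$, and a witness $v$ satisfies

$$\tau_{uv}^2\le\frac\rho\lambda\cdot\frac{r_u}{\rho}\cdot\frac{\lambda E(u,v)^2}{r_u}=E(u,v)^2.$$

By (6), $|\hat M(u,v)-B(u,v)|\ge2\tau_{uv}/3$. Either $\hat M(u,v)\ne0$ or the pair is listed in Line 3. In both cases Line 4 examines the pair and marks $u$. Line 5 then returns exactly $R$.

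*Running time.* Let $\nu=1+\ln n$. We have $\mathbb E[1/a_u]=\mathbb E[1/b_v]=\nu$ and $\Pr[a_u\le x]\le x$. Conditioning on $b_v$ gives $\Pr[a_ub_v\le x]\le\nu x$. Also, $1/\theta=\tilde O(d/(\epsilon^2\Phi))$ and $\Phi\ge\max\{n,\|E\|_F^2\}$. These facts bound five expectations.

1. $\mathbb E|\mathcal K|\le9\nu n^2\Lambda^2/\theta=\tilde O(nd/\epsilon^2)$.
2. In method (a), (F1) gives $\mathbb E\sum_{u,v}Z(u,v)\le72\lambda\nu^2n/(\theta\delta)=\tilde O(d/(\epsilon^2\delta))$. In method (b), the expected number of computed rows and columns is at most $6n\Lambda/\sqrt\theta=\tilde O(\sqrt{nd}/\epsilon)$.
3. $\mathbb E\|H\|_F^2/\theta=\nu^2\|B\|_F^2/\theta\le\nu^2(2n^2\Lambda^2+2\Phi)/\theta=\tilde O(nd/\epsilon^2)$.
4. The expected number of pairs with $|E(u,v)|\ge\tau_{uv}/3$ is at most $9\nu\|E\|_F^2/\theta=\tilde O(d/\epsilon^2)$.
5. The expected number of rows with $\xi_u\le\beta_u$ is at most $1+sd=\tilde O(d/\epsilon^2)$.

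With probability at least $1-\gamma$, each of these five quantities is at most $5/\gamma=\tilde O(1)$ times its expectation.

By item 2, Lemma 1 and (F3), Line 2 costs $\tilde O(mL+Ld/(\epsilon^2\delta))$ with method (a), or $\tilde O(mL\sqrt{nd}/\epsilon)$ with method (b). The rule in Line 2 selects the smaller term of the stated minimum.

An entry of $B$ costs $O(d)$ to evaluate. By items 1 and 3, Lines 3–4 therefore cost $\tilde O(nd^2/\epsilon^2)$.

By (6), any pair that causes a mark is counted in item 4. Together with item 5, this shows that $\tilde O(d/\epsilon^2)$ rows are marked, which also bounds $|R|$. Each marked row costs $O(mL+nd)$ in Line 5, and Line 1 costs $O(nd^2)$. The total failure probability is at most $4\gamma$. ∎

**Proof of Theorem 3.** The initial state is valid by (F1). Theorem 1 concerns the ideal sample $R$, and Theorem 2 bounds the probability that Algorithm 2 fails to return that same sample. By a union bound, a round that starts from a valid state satisfies both theorems with probability at least $1-11\gamma$. It then ends in a valid state. All $J$ rounds succeed with probability at least $1-11J\gamma>9/10$. Their costs add up to the stated bound, because $J=\tilde O(1)$ and $n|R|^2=\tilde O(nd^2/\epsilon^4)$.

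Let $T=\max\{\mathrm{OPT},n\}$, and let $\Phi_j$ be the value of $\Phi$ after $j$ rounds. Theorem 1 gives $\Phi_{j+1}\le T+\Phi_j/3$. Hence

$$\Phi_{J-1}\le\tfrac32T+3^{-(J-1)}n^2\Lambda^2\le\tfrac32T+n\le3T.$$

The last round has squared error at most $\mathrm{OPT}+\epsilon\Phi_{J-1}/3\le\mathrm{OPT}+\epsilon T$. ∎

**Proof of Theorem 4.** Let $M_d$ be the truncated SVD of $M$ and $E^*=M-M_d$. Whenever $\mathrm{OPT}\ge n$, guarantee (2) implies (1).

*(a)* Since $S(u,u)\ge2\alpha_0\ge8\delta$, we have $\operatorname{tr}M\ge n\ln8>2n$. By (F2) and $\delta\ge2d/n$,

$$\operatorname{tr}M_d\le\sqrt d\,\|M_d\|_F\le\sqrt{2nd/\delta}\le n.$$

Thus $\sqrt n\,\|E^*\|_F\ge\operatorname{tr}E^*\ge n$, and so $\mathrm{OPT}\ge n$. Moreover, $Ld/(\epsilon^2\delta)\le nL/\epsilon^2$, so the last term in Theorem 3 is absorbed by the first.

*(b)* If $n$ is below an absolute constant, or if $\delta<n^{-3}$, compute $M$ and its SVD exactly. This takes $O(nmL+n^3)=O(Ln^3)$ time, which is within the bound. If $\delta>n^{-1/2}$, then $\delta\ge2d/n$ and part (a) applies. It remains to show that $\mathrm{OPT}\ge n$ when $n$ is large and $n^{-3}\le\delta\le n^{-1/2}$.

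Suppose instead that $\|E^*\|_F^2<n$. At least $3n/4$ nodes satisfy $|E^*(u,u)|\le2$. Join two distinct such nodes if, in either order, $|E^*(u,v)|>2$ or $S(u,v)>n^{-1/2}$. By (F1), this graph has at most $n/4+2n^{3/2}\le3n^{3/2}$ edges, so its average degree is at most $8\sqrt n$. By Turán's theorem it has an independent set $I$ with

$$|I|\ge\frac{3n/4}{1+8\sqrt n}\ge\frac{\sqrt n}{12}.$$

For distinct $u,v\in I$,

$$M_d(u,u)-M_d(v,u)\ge\ln\frac{n^{-1/4}}\delta-\ln\frac{n^{-1/2}}\delta-4=\frac{\ln n}4-4.$$

Thus the rows of the $I\times I$ submatrix of $M_d$ have pairwise $\ell_\infty$ distance at least $(\ln n)/4-4$. They lie in a subspace of dimension at most $d$, and their $\ell_\infty$ norms are at most $\Lambda+2\le3\ln n+3$. Comparing volumes of balls in this subspace gives, for large $n$,

$$|I|\le\left(1+\frac{2(3\ln n+3)}{(\ln n)/4-4}\right)^d\le30^d\le n^{0.43}.$$

This contradicts $|I|\ge\sqrt n/12$. Hence $\mathrm{OPT}\ge n$, and Theorem 3 completes the proof. ∎

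**Proof of Theorem 5.** The auxiliary notation in this proof is local to it. Take $k\ge3$ from the hypothesis for the exponent $2-c/2$, and set $L=k+2$. Suppose that the embedding algorithm exists. We are given a directed graph with $N$ edges and $O(N)$ nodes, where $N$ is large.

*Reduction to one group.* Following color-coding [26], partition the nodes at random into $V_0,\dots,V_{k-1}$, and keep only the edges from $V_i$ to $V_{(i+1)\bmod k}$. A fixed $k$-cycle survives with probability at least $k^{-k}$. Redirect the edges entering $V_0$ to a new copy $V_k$ of $V_0$. A surviving $k$-cycle through $x\in V_0$ is now a path from $x$ to its copy $x'$.

Choose $\sigma=2^r$ in $[\sqrt N,2\sqrt N)$. Split $V_0$ into $O(\sqrt N)$ groups of size $\sigma$, padding with isolated nodes. For each group and each $j\in\{0,\dots,r\}$, make one trial in which each node of the group independently keeps its out-edges with probability $2^{-j}$. If some node of the group reaches its copy, then for a suitable $j$ exactly one does so in the trial, with constant probability.

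It suffices to identify this node when it is unique. Every proposed node is checked by a graph search in $O(N)$ time, so there are no false positives. Let the group be $x_1,\dots,x_\sigma$, and let $t_{ij}\le N^k$ be the number of paths from $x_i$ to $x'_j$ in the trial.

*The instance.* Choose words $z_1,\dots,z_\sigma\in\{0,1\}^{20r}$ whose Hamming distances satisfy $h_{ij}\ge r$ for $i\ne j$. By Hoeffding's inequality, random words fail to do so with probability at most $4^re^{-8r}$. Put $K=2^{2k+4}$, so that $K^{h_{ij}}\ge N^{k+2}$ for $i\ne j$, and put $b=\sigma r^3$. Extend the layered graph as follows.

- For each $i$, add a set $A_i$ of $b$ nodes with edges to $x_i$, and a set $A'_i$ of $b$ nodes with edges from $x'_i$.
- For each pair $(i,j)$, including $i=j$, add a new path of length $k$ from $x_i$ to $x'_j$. Its first edge has weight $\omega K^{h_{ij}}$. All other edges so far have weight $\omega$.
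- Add a source and a sink, and call all other nodes *ordinary*. Add edges from the source and to the sink so that every ordinary node has total in-weight and total out-weight exactly $1$.

Here $\omega=1/(2nK^{20r})$, where $n$ is the final number of nodes. This choice makes the last step possible. We have $n=\Theta(\sigma^2r^3)=\Theta(N\log^3N)$ and $m=O(n)$, and all weights are rationals with $O(\log n)$ bits.

Set $\alpha_0=1/2$, $\alpha_L=1$, and all other $\alpha_l=0$. Set $\delta=\omega^L=n^{-O(1)}$ and $d=20r+6$.

*Its matrix.* Let $W$ be the weight matrix on the ordinary nodes. A walk between ordinary nodes cannot pass through the source or the sink, in either direction. On the ordinary nodes we have $P=W$ and $Q=W^\top$, and therefore $S=I+W^L$.

Paths of length $L$ through ordinary nodes run only from some $A_i$ to some $A'_j$. On $A_i\times A'_j$, the matrix $M$ is constant, with value

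$$\ln\big(K^{h_{ij}}+t_{ij}\big)=h_{ij}\ln K+\ln\big(1+t_{ij}K^{-h_{ij}}\big).$$

Suppose that exactly one $t_{ii}$ is non-zero. Then $M$ is the sum of four parts:

1. the terms $h_{ij}\ln K$, which have rank at most $20r+1$ because $h_{ij}$ is affine in $z_j$;
2. the single non-zero block $\ln(1+t_{ii})$, which has rank one;
3. the rows and columns of the source and the sink, which have rank at most four;
4. a remainder with diagonal entries at most $\ln(1/\delta)$ and other entries at most $N^{-2}$.

The first three parts have total rank at most $d$. Hence

$$\mathrm{OPT}\le n\ln^2(1/\delta)+n^2N^{-4}=O(\sigma^2r^5)=o(b^2).$$

Also $n=o(b^2)$, so an output satisfying (2) has $\|M-XY^\top\|_F=o(b)$.

*Decoding.* By Cauchy–Schwarz, the average of $XY^\top$ over each block $A_i\times A'_i$ is within $o(1)$ of $\ln(1+t_{ii})$. This value is at least $\ln2$ for the wanted node and is zero for all others. The largest average therefore identifies the node. All averages are obtained in $O(nd)$ time by summing rows of $X$ and $Y$.

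There are $\tilde O(\sqrt N)$ trials, each costing $\tilde O(N^{3/2-c})$. After $O(\log N)$ repetitions of the whole procedure, we detect a $k$-cycle with high probability in $\tilde O(N^{2-c})=O(N^{2-c/2})$ time. This contradicts the choice of $k$. ∎
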